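# Sharp Limits of Finite Excitation by a Reference Step in MRAC with Analytic Regressors and Jump Change of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptive control with resetting relies on one step of the reference to excite all $p$ parameters of the uncertainty. This paper determines how robust such control can be. The plant is single-input, and the regressor is analytic and bounded by one in a fixed complex neighborhood of the step response. Every controller that recovers exponentially from a parameter jump, with a transient proportional to the jump, is shown to amplify small bounded disturbances by at least
$$\exp\Big[\Big(\frac{\nu}{\nu-1}\,\pi\arcsin\zeta-o(1)\Big)\frac{p}{\ln p}\Big].$$
Here $\zeta$ is the least damping ratio of the step response, and $\nu\ge2$ is an arithmetic rank of its poles. For $\nu=1$ the bound is $e^{cp}$. The constant is attained under a Diophantine condition, which holds whenever the reference model has algebraic coefficients. It is attained by a specially constructed polynomial regressor and the known resetting law, suitably tuned. The price of admitting jumps after the step is also found in two asymptotic regimes.

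## I. Introduction

In *model reference adaptive control* (MRAC) the uncertainty is written as a linear regression, whose parameters are adjusted online. Conventional laws identify them exponentially only under *persistent excitation* [2]. Concurrent learning and composite laws [3], [4] store past data and need only *finite excitation* (FE). Stored data become misleading, however, when the parameters jump.

Glushchenko, Petrov and Lastochkin [1] therefore reset all filters at each change of a piecewise-constant reference, and apply *dynamic regressor extension and mixing* (DREM) [5]. They assume that each step makes the regressor FE. Convergence is exponential if the jump precedes the reset, and only ultimate boundedness is claimed otherwise. Other solutions use jump detection [6], hybrid finite-time estimation [7], or directional forgetting [8], [9].

In these results excitation is a hypothesis, and its level sets the sensitivity to disturbances. The level can be very low: with five parameters, the scalar regressor reported in [1] lies between $10^{-69}$ and $10^{-61}$. This raises the question of how much a better adaptive law, or better basis functions, could extract from one step.

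Three groups of results bear on it. First, Gramians of linear systems can be exponentially ill-conditioned [10], [11], but this concerns regressors that are linear in the state. Second, approximation theory gives decay $\exp(-cp^{1/n})$ for analytic functions of $n$ variables [12]–[14], but its sharp forms concern sets much thicker than one trajectory. Third, sharp polynomial estimates are known on exponential curves [15], but for a fixed piece of the curve and for all polynomials of a given degree. None of them gives the best level that a step can provide.

The contributions of this paper are as follows.

1. For each analytic regressor, the least disturbance gain over all controllers that meet the goal of Section III is determined up to a factor polynomial in $p$ and in the logarithm of that gain. The law of [1], retuned and with a suitably placed reset, attains it within this factor.
2. The logarithm of the least gain over all analytic regressors is found as $p\to\infty$. For $\nu\ge2$ the leading constant is exact under a Diophantine condition, which cannot be omitted.
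3. The cost of late jumps is found for delays $p^\beta$ with $\beta<1-1/\nu$ (under the same condition), and for large delays at fixed $p$.

Several known ideas are used: (i) indistinguishable scenarios, as in set-membership identification [16]; (ii) Blaschke products and sinc interpolation in logarithmic time [17], [18]; (iii) estimates of products of differences of exponents, as in [15].

Section II fixes the notation, and Section III states the problem. Section IV gives the main estimates, and Section V the theorems. Sections VI and VII contain a comparison and examples. The proofs are in the Appendix.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, the least eigenvalue is $\lambda_{\min}$, and $\ln_+z=\max\{\ln z,0\}$. For a polynomial $F$, $\|F\|_1$ is the sum of the moduli of its coefficients.

Positive constants $c,C$ may change from line to line. They may depend on the fixed data of Section III and on explicitly fixed auxiliary parameters. Unless stated otherwise, they do not depend on $p$, the regressor $\Phi$, the delay $s$, or the accuracy parameter $L$.

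**Definition 1.** The *excitation level* of a signal $f$ over $[0,T]$ is $\lambda_{\min}\big(\int_0^Tff^{\rm T}dt\big)$. The signal is FE if this level is positive.

## III. Problem Statement

### A. System Dynamics

The single-input plant of [1] is considered, with a matched disturbance $d$ and one jump:
$$\dot x=Ax+B\big(u+\Theta^{\rm T}(t)\Phi(x)+d\big),\qquad \Theta(t)=\Theta_0+\theta\,\mathbf 1_{\{t\ge t_J\}}.\tag{1}$$
The state $x\in\mathbb R^n$ is measured. The data $A$, $B\ne0$, $\Theta_0\in\mathbb R^p$ and $\Phi$ are known. The jump $\theta$ and its instant $t_J$ are unknown, but $\|\theta\|\le\theta_{\max}$ and $t_J\in[0,s]$ with known $\theta_{\max}>0$ and $s\ge0$.

### B. Reference Model Dynamics

**Assumption 1.** The reference model is $\dot x_{ref}=A_{ref}x_{ref}+BK_rr$, where $A_{ref}=A+BK_x$ is Hurwitz. The reference $r$ makes a step at $t=0$ and then stays constant, so that
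$$x_{ref}(t)=x_\infty+e^{A_{ref}t}\bar x,\qquad \bar x\ne0.\tag{2}$$

Fix a bounded open set $U\subset\mathbb C^n$ that contains $x_\infty$ and $x_{ref}(t)$ for all $t\ge0$.

**Assumption 2.** The regressor is *admissible*: $\Phi:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz and agrees on $U\cap\mathbb R^n$ with a holomorphic map $U\to\mathbb C^p$ of norm at most one.

The bound by one fixes the units of $\Theta$. The asymptotic constants below do not depend on $U$.

Let $\prod_i(z+\lambda_i)^{n_i}$ be the minimal polynomial of the vector $\bar x$ under $A_{ref}$, with distinct $\lambda_i$. The functions $t^je^{-\lambda_it}$, $0\le j<n_i$, are called *modes*. They span the same complex space as the components of $x_{ref}-x_\infty$, so each mode is a complex affine function of $x_{ref}(t)$. Put
$$\zeta=\min_i\frac{\operatorname{Re}\lambda_i}{|\lambda_i|},\qquad \psi=\arcsin\zeta,\qquad \nu=\begin{cases}q,&\text{if all }n_i=1,\\ q+1,&\text{otherwise,}\end{cases}\tag{3}$$
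where $q$ is the dimension of the span of the $\lambda_i$ over $\mathbb Q$.

Let $q_1$ and $q_2$ be the corresponding dimensions for the numbers $\operatorname{Re}\lambda_i$ and $\operatorname{Im}\lambda_i$. The set of poles is closed under conjugation, so $q=q_1+q_2$. The next condition is used only to show that the lower bounds are attained.

**Assumption 3.** For every $\varepsilon>0$ there is $c>0$ such that, for all $D\ge1$ and all integers $|m_i|\le D$:

- $|\operatorname{Re}\sum m_i\lambda_i|$ is zero or at least $cD^{1-q_1-\varepsilon}$;
- $|\operatorname{Im}\sum m_i\lambda_i|$ is zero or at least $cD^{1-q_2-\varepsilon}$.

**Remark 1.** Assumption 3 is trivial if $q_1,q_2\le1$. This covers all underdamped and critically damped second-order models. By the Borel–Cantelli lemma it holds for almost every pole placement.

It also holds whenever $A_{ref}$ has algebraic entries, by Schmidt's theorem [19]. That theorem states that, for real algebraic $b_1,\dots,b_N$ linearly independent over $\mathbb Q$, one has $|\sum m_ib_i|\ge c(\max|m_i|)^{1-N-\varepsilon}$ for all nonzero integer vectors $m$.

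### C. Control Goal

A *controller* is any causal deterministic rule that generates $u$ and $\hat\Theta$ from $x$, with unique closed-loop solutions in the scenarios below. Its structure and memory are unrestricted. Put $e_{ref}=x-x_{ref}$, $\tilde\Theta=\Theta-\hat\Theta$ and $\xi=(e_{ref},\tilde\Theta)$. Initially $e_{ref}(0)=0$ and $\hat\Theta(0)=\Theta_0$.

**Goal.** There are $\rho,\kappa>0$ such that, for $d=0$ and all permitted $\theta$ and $t_J$,
$$\|\xi(t)\|\le\rho\|\theta\|e^{-\kappa(t-t_J)},\qquad t\ge t_J.\tag{4}$$

The *disturbance gain* of a controller is evaluated with no jump ($\theta=0$):
$$\limsup_{\delta\to0}\ \frac1\delta\ \sup_{\|d\|_\infty\le\delta}\ \limsup_{t\to\infty}\|\xi(t)\|.\tag{5}$$
Three quantities are to be estimated:

- $\gamma(\Phi,s)$, the infimum of (5) over the controllers that meet the Goal;
- $\gamma_p(s)$, the infimum of $\gamma(\Phi,s)$ over admissible regressors with $p$ components;
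- $\alpha_p$, the supremum of the excitation level of $\Phi(x_{ref})$ over these regressors and all windows $[0,T]$.

**Remark 2.** Inequality (4) is the exponential stability sought in [1], counted from the jump. No restriction is placed on $\rho$ or $\kappa$. Probing with an amplitude proportional to an observed mismatch is allowed. Unconditional probing is excluded, because (4) forces exact tracking when $\theta=0$.

## IV. Main Result

In subsection A the gain is reduced to a property of the step response. In subsection B that property is bounded for all admissible regressors. In subsection C a regressor that meets the bound is constructed. Assumptions 1 and 2 hold throughout.

### A. Reduction to the Excitation Margin

For a real unit vector $v$, put $g_v(t)=v^{\rm T}\Phi(x_{ref}(t))$. Define the *margin* and its best value:
$$a(\Phi,s)=\min_{\|v\|=1}\ \sup_{t\ge s}|g_v(t)|,\qquad a_p(s)=\sup_\Phi a(\Phi,s).\tag{6}$$

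**Lemma 1.** $\gamma(\Phi,s)\ge1/a(\Phi,s)$.

For the converse, take the law of [1] with its reset placed at $t=s$. All filter states are zero for $t\le s$. For $t\ge s$,
$$\begin{gathered}\Phi_f=\int_s^te^{-k(t-\tau)}\Phi(x)\,d\tau,\qquad \Delta_f=\int_s^te^{-k(t-\tau)}\big(B^\dagger(\dot x-Ax)-u\big)d\tau,\\ \dot\varphi=-l\varphi+\Phi_f\Phi_f^{\rm T},\qquad \dot y=-ly+\Phi_f\Delta_f,\qquad \omega=\det\varphi,\\ \dot\Omega=e^{-\sigma(t-s)}\omega^2,\qquad \dot\Upsilon=e^{-\sigma(t-s)}\omega\operatorname{adj}(\varphi)\,y.\end{gathered}\tag{7}$$
Here $B^\dagger$ is the pseudo-inverse, and $\dot x$ is eliminated by integration by parts. With $A_{ref}^{\rm T}P+PA_{ref}=-I$, the controller is
$$\begin{gathered}u=K_xx+K_rr-\hat\Theta^{\rm T}\Phi(x),\qquad \dot\Gamma_2=\Gamma_2-\Gamma_2^2\Omega^2,\quad\Gamma_2(0)=1,\\ \dot{\hat\Theta}=\Gamma_1\Phi(x)e_{ref}^{\rm T}PB+\Gamma_2\Omega(\Upsilon-\Omega\hat\Theta).\end{gathered}\tag{8}$$

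**Lemma 2.** Let $a=a(\Phi,s)>0$. For suitable constants $k,l,\sigma,\Gamma_1>0$, depending on $p$ and $a$, the law (7), (8) meets the Goal. Its disturbance gain is at most
$$C\big(p+\ln(1/a)\big)^6/a.$$

Excitation of the closed-loop regressor is not assumed here. It is proved, at the cost of an adaptive gain $\Gamma_1$ of order $a^{-2}$.

### B. Number of Directions Excited by a Step

**Proposition 1.** Fix $\psi_0\in(0,\psi)$. Let $L$ be sufficiently large and $0\le s<T\le\infty$. For every admissible $\Phi$ there is a subspace of $\mathbb R^p$ of codimension at most
$$\frac{L}{\pi\psi_0}\ln_+\frac{\min\{T,\,L^{1-1/\nu}\}}{1+s}+CL\tag{9}$$
whose unit vectors satisfy $|g_v|\le e^{-L}$ on $[s,T]$. If $T=\infty$, they also satisfy $\int_s^\infty g_v^2\,dt\le CLe^{-2L}$.

Each doubling of the elapsed time adds the same amount to (9), until $t=L^{1-1/\nu}$. After that instant only Taylor terms of degree $O(L^{1/\nu})$ remain visible, and they span $O(L)$ functions of time.

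### C. Construction of an Extremal Regressor

Let $\lambda_*$ be one of the $\lambda_i$ with $\arg\lambda_*=\pi/2-\psi$. Integer powers of $e^{-\lambda_*t}$ are polynomials in $x_{ref}(t)$. The key fact is that, almost up to the instant $L^{1-1/\nu}$, fractional powers can be reproduced as well, with coefficients of size only $e^{o(L)}$.

**Lemma 3.** Let $\nu\ge2$, let Assumption 3 hold, and fix $0<\beta_1<1-1/\nu$. For large $L$ there are complex polynomials $R_z$, continuous in $z\in[0,1]$, such that, uniformly in $z$,
$$\deg R_z\le CL^{1/\nu},\qquad\|R_z\|_1\le e^{o(L)},$$
$$|R_z(x_{ref}(t))-e^{-z\lambda_*t}|\le e^{-2L}\quad\text{for }0\le t\le L^{\beta_1}.$$

**Proposition 2.** Under the same conditions, fix $0<\beta_0<\beta_1$. For large $L$ there is an admissible polynomial regressor with
$$N=\frac{\beta_1-\beta_0}{\pi\psi}L\ln L+O(1)$$
components such that $\max_{[L^{\beta_0},L^{\beta_1}]}|g_v|\ge e^{-L-o(L)}$ for every unit vector $v$.

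## V. Disturbance Gain Analysis

As in [1], the outcome depends on how late the jump may occur. Three situations are considered: 1) the delay $s$ is fixed, which includes a jump at the step itself; 2) it grows with $p$ but stays below $p^{1-1/\nu}$; 3) it is large compared with that scale.

**Theorem 1** (Case 1). *Let Assumptions 1 and 2 hold, and let $s$ be fixed. If $\nu\ge2$, then*
$$\liminf_{p\to\infty}\frac{\ln p}{p}\ln\gamma_p(s)\ \ge\ c_*:=\frac{\nu}{\nu-1}\,\pi\arcsin\zeta.\tag{10}$$
*Under Assumption 3 the limit exists and equals $c_*$. If $\nu=1$, then $\ln\gamma_p(s)$ is of exact order $p$. The same statements hold with $\gamma_p(s)$ replaced by $\alpha_p^{-1/2}$.*

**Theorem 2** (Case 2). *Let Assumptions 1 and 2 hold, $\nu\ge2$, and $s=p^{\beta+o(1)}$ with $0<\beta<1-1/\nu$. Then*
$$\liminf_{p\to\infty}\frac{\ln p}{p}\ln\gamma_p(s)\ \ge\ \frac{\pi\arcsin\zeta}{1-1/\nu-\beta}.\tag{11}$$
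*Under Assumption 3 the limit exists and equals the right-hand side.*

For the third case, consider the distinct functions $t^je^{-\mu t}$ that are finite products of modes, including the constant $1$. List their decay rates $\operatorname{Re}\mu$, with repetitions, as $0=\vartheta_1<\vartheta_2\le\vartheta_3\le\cdots$.

**Theorem 3** (Case 3). *Let Assumptions 1 and 2 hold. Then $\gamma_p(s)\ge\frac12\exp(csp^{1/\nu})$ for all $p\ge2$ and $s\ge C$. For every fixed $p$,*
$$\lim_{s\to\infty}s^{-1}\ln\gamma_p(s)=\vartheta_p.\tag{12}$$

The gain (5) is evaluated with constant parameters. A controller that is prepared for a late jump therefore pays the price (11) or (12) even if no jump occurs.

The scalar DREM regressor is much smaller than the margin.

**Corollary 1.** Let $\nu\ge2$, $x=x_{ref}$, and let $k,l,\sigma>0$ in (7) be fixed. For every admissible regressor and all $t$,
$$\Omega(t)\le\exp\big[-(2c_*-o(1))\,p^2/\ln p\big].$$

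Finally, some arithmetic condition is necessary for equality in (10).

**Proposition 3.** There is a second-order reference model with real poles and $\nu=2$ for which $\limsup_{p\to\infty}p^{-1}\ln p\,\ln\gamma_p(0)=\infty$.

## VI. Comparison with Known Results

### A. Comparison with Resetting, Detection and Forgetting

The works [1], [6]–[9] give sufficient conditions for convergence. The lower bounds above hold for every controller that meets (4), so no detector, data stack or forgetting rule can avoid them.

Conversely, by Lemma 2 a delayed reset replaces the ultimate bounds of [1] with exponential convergence, provided $s$ and $\theta_{\max}$ are known and $a>0$. Its gain is nearly optimal, even though $\Omega$ is so small.

### B. Comparison with Width and Eigenvalue Bounds

The measure-independent eigenvalue bound of [12] has exponent of order $p^{1/n}$. The sharp asymptotics of [13], [14] concern non-pluripolar sets. For $n\ge2$ a step response is pluripolar, and such sets fall outside these asymptotics [20]. Theorem 1 gives the order $p/\ln p$ in every dimension, for $\nu\ge2$ under Assumption 3.

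### C. Comparison with Sector Estimates and Exponential Curves

A fixed number of degrees of freedom per unit of logarithmic time is a classical feature of functions analytic in a sector [17], [18]. Applied up to $t\approx L$, this count alone gives (10) with the smaller constant $\pi\psi$. The new points are the earlier cutoff $L^{1-1/\nu}$ and the proof that polynomials in the state realize the full count up to it.

Coman and Poletsky [15] bound polynomials by their values on $\{(e^z,e^{\alpha z}):|z|\le1\}$ and show that the answer depends on Diophantine properties of $\alpha$. This is the closest precedent for Lemma 3 and Proposition 3. Here the best subspace is sought, on an unbounded time interval.

The unbounded interval matters. By (9), a window of fixed length gives an excitation level of at most $e^{-cp}$ for large $p$. Attaining $c_*$ requires a window of length at least $p^{1-1/\nu-o(1)}$.

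## VII. Examples

For a step from rest of a controllable reference model, all modes are present. Theorem 1 then gives the following values.

| Reference model | $\nu$ | Leading term of $\ln\gamma_p(0)$ |
|---|---|---|
| Distinct real poles with rational ratios | 1 | of order $p$ |
| Second order, $0<\zeta<1$ | 2 | $2\pi\arcsin\zeta\cdot p/\ln p$ |
| Binomial, $(z+\lambda)^n$ with $n\ge2$ | 2 | $\pi^2p/\ln p$ |
| Almost every set of $n\ge2$ real poles | $n$ | $\frac{\pi^2n}{2(n-1)}\,p/\ln p$ |

The LQ design in the wing-rock example of [1] has characteristic polynomial approximately $z^2+3.255z+5.292$. Hence $\zeta\approx0.707$ and $c_*\approx4.94$. The rates $\vartheta_p$ begin with $0,\ 1.63,\ 1.63,\ 3.25,\ 3.25$. For the best choice of five analytic features, the least gain thus grows with the delay at an exponential rate of about $3.25$ per second.

The wing-rock regressor itself has two nonanalytic components, but the proof of Lemma 1 needs only Lipschitz continuity. After a step to zero roll angle, the component $x_1^3$ decays at the rate $3\cdot1.627$. For that step, every controller that meets the Goal has gain at least $ce^{4.88s}$.

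## VIII. Conclusion and Future Work

For analytic regressors, the robustness obtainable from one reference step has been determined to leading logarithmic order, under a Diophantine condition when $\nu\ge2$. It is governed by the damping and the arithmetic rank of the reference poles. The retuned resetting law of [1] is optimal on this scale. A substantial improvement therefore requires a change of the setting, such as unconditional probing or data from several steps.

Theorems 1 and 2 are asymptotic and give no numerical estimate for small $p$. The attaining regressor is specially built, and standard bases may do worse. Random disturbances and the transition at $s\approx p^{1-1/\nu}$ are left for further research.

## Appendix: Proofs

Four facts are used repeatedly. The first two follow from Cauchy's estimates and from compactness of the closure of the trajectory in $U$.

**(F1)** If $\|x-x_{ref}(t)\|\le c$, then $x\in U$ and $\|\Phi(x)-\Phi(x_{ref}(t))\|\le C\|x-x_{ref}(t)\|$.

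**(F2)** There is $\varepsilon_0>0$ such that $g_v$ is holomorphic and bounded by one in every disc $|t-t_0|<\varepsilon_0$ with $t_0\ge0$.

**(F3)** Let $f_D$ be the Taylor polynomial of $v^{\rm T}\Phi$ at $x_\infty$ of degree $D$. There are $b,t_1>0$ such that
$$|g_v(t)-f_D(x_{ref}(t))|\le2e^{-b(D+1)t},\qquad t\ge t_1.$$
Indeed, take a ball of radius $r_0$ about $x_\infty$ inside $U$. Choose $b,t_1$ so that $\|x_{ref}(t)-x_\infty\|\le r_0e^{-bt}\le r_0/2$ for $t\ge t_1$. The homogeneous Taylor term of degree $j$ is then at most $e^{-bjt}$ in modulus.

**(F4)** Real polynomials of degree at most $D$, evaluated on $x_{ref}$, form a space $\mathcal V_D$ of dimension at most $C(D+1)^\nu$. Indeed, the exponents that occur lie in a free $\mathbb Z$-module of rank $q$ and have coordinates $O(D)$. Powers of $t$ occur only if $\nu=q+1$, and they do not exceed $nD$.

### Proof of Lemma 1

Let $v$ attain the minimum in (6). Run a controller that meets the Goal with $\theta=\varepsilon v$, $t_J=s$ and $d=0$. By (4), $\|e_{ref}\|\le\rho\varepsilon$ for $t\ge s$, and $\hat\Theta\to\Theta_0+\varepsilon v$.

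The same $x$, $u$ and $\hat\Theta$ arise with $\theta=0$ and $d(t)=\varepsilon v^{\rm T}\Phi(x(t))\mathbf 1_{\{t\ge s\}}$. In this second scenario $\|\tilde\Theta\|\to\varepsilon$. By (F1), $\|d\|_\infty\le\varepsilon(a+C\rho\varepsilon)$ for small $\varepsilon$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 2

With sufficiently large constants $C_0,C_1,C_2$, put
$$\Lambda=C_0+p+\ln(1/a),\quad k=C_1\Lambda^2,\quad l=\Lambda^{-4},\quad\sigma=\Lambda^{-1},\quad\Gamma_1=C_2a^{-2}.$$

*Step 1: excitation along the reference.* Let $b_v=\sup_{t\ge s}|g_v|\ge a$. By (F2), the Taylor polynomial of $g_v$ at $t_0\ge s$ of degree $\lceil\Lambda\rceil$ differs from $g_v$ by at most $e^{-\Lambda}\le b_v$ on $[t_0,t_0+\varepsilon_0/e]$. Markov's inequality for this polynomial gives $|\dot g_v(t_0)|\le C\Lambda^2b_v$.

By (F3) with $D=0$, there is $T=s+C\Lambda\ge s+1$ such that $|g_v(t)-g_v(\infty)|\le a/4$ for $t\ge T-1$. Hence $|g_v|\ge b_v/2$ somewhere in $[s,T-1]$. It follows that
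$$|g_v|\ge b_v/4\ \text{ on an interval }I_v\subset[s,T]\text{ of length }c\Lambda^{-2}.\tag{13}$$
The sign of $g_v$ is constant on $I_v$. For large $C_1$, therefore, $|k\int_s^te^{-k(t-\tau)}g_v\,d\tau|\ge b_v/8$ on the right half of $I_v$.

*Step 2: excitation in closed loop.* By (F1), choose $c_0$ so that $x\in U$ and $\|\Phi(x)-\Phi(x_{ref})\|\le a/16$ in the tube $\|e_{ref}\|\le c_0a$. The estimates of this step hold as long as the solution stays in the tube.

On the right half of $I_v$ one has $|v^{\rm T}\Phi_f|\ge a/(16k)$. Also $\|\Phi_f\|\le1$ at all times. Thus
$$\varphi(t)\ge\alpha_0I\ \text{ on }[T,s+\Lambda^4],\qquad\alpha_0=ca^2\Lambda^{-6},\qquad\varphi(t)\le\Lambda^4I\ \text{ for all }t.\tag{14}$$
So $\Omega$ is nondecreasing and bounded, and $\Omega\ge c\alpha_0^{2p}$ for $t\ge T+1$.

The function $z=1/\Gamma_2$ solves $\dot z=-z+\Omega^2$. Hence $e^{-t}\le z\le e^{-t}+\Omega^2$, and $z\ge\Omega^2(T+1)/2$ for $t\ge T+2$. Consequently $\Gamma_2$ is bounded, and $\Gamma_2\Omega^2\ge1/2$ after some instant $T_1$. The bound and $T_1$ are the same for all solutions in the tube.

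*Step 3: the Goal.* Put $V=e_{ref}^{\rm T}Pe_{ref}+\|\tilde\Theta\|^2/\Gamma_1$ and $E=\Upsilon-\Omega\Theta$. For $|d|\le\delta$, away from the jump instant, (8) and Young's inequality give
$$\dot V\le-\tfrac12\|e_{ref}\|^2+C\delta^2-\frac{\Gamma_2}{\Gamma_1}\big(\Omega^2\|\tilde\Theta\|^2-\|E\|^2\big).\tag{15}$$

Let $d=0$. Since $\Theta$ is constant after the reset, $y=\varphi\Theta$ and $E=0$. So $\xi=0$ before $t_J$, and $V\le\|\theta\|^2/\Gamma_1$ afterwards. For large $C_2$ the solution never leaves the tube. Moreover, $\dot V\le-cV$ for $t\ge T_1$. This proves (4).

*Step 4: the gain.* Let $\theta=0$ and $|d|\le\delta$. Then $|\Delta_f-\Theta^{\rm T}\Phi_f|\le\delta$, and the Cauchy–Schwarz inequality gives
$$|v^{\rm T}(y-\varphi\Theta)|\le\delta\Lambda^2(v^{\rm T}\varphi v)^{1/2}.$$
Put $S(\varphi)=(\det\varphi)^2\lambda_{\min}(\varphi)^{-1/2}$, with $S=0$ for singular $\varphi$. Then
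$$\|E(t)\|\le\delta\Lambda^2J(t),\qquad J(t)=\int_s^te^{-\sigma(\tau-s)}S(\varphi)\,d\tau\le\Lambda^{8p+1}.$$

By (15), $\dot V\le C'\delta^2$ before $T_1$ and $\dot V\le-cV+C'\delta^2$ after it, where $C'$ may depend on $\Phi$ and $s$ but not on $d$ or $\delta$. So the solution stays in the tube for small $\delta$. Then $\Omega\to\Omega_\infty$ and $\Gamma_2\to\Omega_\infty^{-2}$. Since $\|\xi\|^2\le C\Gamma_1V$, inequality (15) yields
$$\limsup_{t\to\infty}\|\xi\|\le C\delta\big(a^{-1}+\Lambda^2J(\infty)/\Omega_\infty\big).\tag{16}$$

Split the integral $J(\infty)$ into three parts.

- On $[T,s+\Lambda^4]$, (14) bounds the contribution by $\Omega_\infty/\sqrt{\alpha_0}$.
- For $t\in[s,T]$ and $t'\in[T,T+1]$, one has $\varphi(t)\le e^{l(T+1-s)}\varphi(t')$. The function $S$ is monotone in the matrix order and homogeneous of degree less than $2p$, so $S(\varphi(t))\le CS(\varphi(t'))$. The weight $e^{-\sigma(t'-s)}$ is at least $c$. This part is therefore at most $C\Lambda\Omega_\infty/\sqrt{\alpha_0}$.
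- The rest is at most $\Lambda^{8p+1}e^{-\Lambda^3}$. For large $C_0$ this is below $c\alpha_0^{2p}\le\Omega_\infty$, because $p\le\Lambda$ and $\ln(1/\alpha_0)\le C\Lambda$.

Substitution into (16) bounds the gain by $C\Lambda^6/a$. ∎

### Proof of Proposition 1

Fix $\psi'\in(\psi_0,\psi)$. If $|\arg\tau|\le\psi'$, then $\operatorname{Re}(\lambda_i\tau)\ge|\lambda_i\tau|\sin(\psi-\psi')$. So $e^{A_{ref}\tau}\bar x$ is bounded in this sector. Hence there is $t_2\ge t_1$ such that $x_{ref}(t_2+\tau)\in U$ throughout the sector.

Three groups of real homogeneous linear conditions are imposed on $v$.

*Initial part.* Cover $[0,t_2+1]$ by $C$ intervals of radius $\varepsilon_0/e$ with nonnegative centers. Require $g_v$ to vanish to order $\lceil L\rceil$ at each center. By (F2) and the Schwarz lemma, $|g_v|\le e^{-L}$ on these intervals. This takes at most $CL$ conditions.

*Tail.* Put $D=\lceil2L^{1/\nu}/b\rceil$ and require $f_D(x_{ref})\equiv0$. By (F4) this takes at most $CL$ conditions. By (F3),
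$$|g_v(t)|\le2e^{-b(D+1)t}\le2e^{-2L}\quad\text{for }t\ge\max\{t_1,L^{1-1/\nu}\}.\tag{17}$$

*Middle part.* It remains to treat the interval from $\max\{s,t_2+1\}$ to $\min\{T,L^{1-1/\nu}\}$, if it is nonempty. In the variable $w=\ln(t-t_2)$ it becomes an interval $[w_0,w_1]$, whose length exceeds the $\ln_+$ term of (9) by at most $C$.

The function $g_v(t_2+e^w)$ is holomorphic and bounded by one in the strip $|\operatorname{Im}w|<\psi'$. The Blaschke factor of this strip with a real zero $w'$ is $\tanh\frac{\pi(w-w')}{4\psi'}$. The function $H(w)=-\ln\tanh\frac{\pi w}{4\psi'}$ is positive and decreasing on $(0,\infty)$, with integral $\pi\psi'/2$.

Put $h=\pi\psi_0/L$. Fix $\bar w$ so that $2\int_h^{\bar w}H\ge\pi\psi_0$ for all large $L$. Require zeros at all points of $h\mathbb Z\cap[w_0-\bar w,w_1+\bar w]$. This takes at most $(w_1-w_0)/h+CL$ conditions.

For $w\in[w_0,w_1]$ and $j\le\bar w/h$, the $j$th zero on either side of $w$ is within distance $jh$. Division by the Blaschke product therefore gives
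$$-\ln|g_v(t_2+e^w)|\ \ge\ 2\sum_{1\le j\le\bar w/h}H(jh)\ \ge\ \frac2h\int_h^{\bar w}H\ \ge\ L.$$

Adding the three counts gives (9). The integral bound follows from the pointwise bound and the exponential decay in (17). ∎

### Proof of Lemma 3

The function $e^{-wt}$ is interpolated in the variable $w$, at exponents that polynomials can produce. Put
$$\eta=1-1/\nu-\beta_1,\qquad D=\Big\lceil\Big(\frac{3L}{\eta\ln L}\Big)^{1/\nu}\Big\rceil,\qquad K=D^\nu,\qquad D'=D^{\nu-q}.$$

*Nodes.* Number the poles so that $\lambda_1,\dots,\lambda_q$ are independent over $\mathbb Q$. Let $\lambda_0$ be one of the $\lambda_i$, chosen with $n_i\ge2$ if possible. Take the $D^q$ distinct nodes
$$\mu=D\lambda_0+\sum_{i=1}^qm_i\lambda_i,\qquad0\le m_i<D,$$
each with multiplicity $D'$.

For $j<D'$, the function $t^je^{-\mu t}$ is a product of at most $(q+1)D$ modes. It is thus a polynomial in $x_{ref}(t)$ of degree at most $(q+1)D$ and norm at most $C^D$.

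Let $W(w)=\prod_\mu(w-\mu)^{D'}$, which has degree $K$, and let $w_*=z\lambda_*$. Then $|W(w_*)|\le(CD)^K$. For large $L$, all nodes are at distance at least two from $w_*$. The value at $w_*$ of the Hermite interpolant of $e^{-wt}$ is
$$\sum_\mu\sum_{j<D'}c_{\mu j}\frac{(-t)^j}{j!}e^{-\mu t},\qquad c_{\mu j}=\operatorname*{Res}_{w=\mu}\frac{(w-\mu)^jW(w_*)}{W(w)(w_*-w)}.\tag{18}$$
Replacing each $t^je^{-\mu t}$ by its polynomial defines $R_z$, which is continuous in $z$ and has the required degree.

*Error.* The nodes and $w_*$ lie in the closed right half-plane. By the Hermite–Genocchi formula, the error for $0\le t\le L^{\beta_1}$ is at most
$$|W(w_*)|\frac{t^K}{K!}\le\big(CL^{\beta_1}D^{1-\nu}\big)^K=\big(L^{-\eta+o(1)}\big)^K=e^{-(3+o(1))L}.$$

*Coefficients.* Fix $\varepsilon>0$. All distances between nodes are at most $CD$. By Assumption 3, the number of nodes within distance $\varrho\le CD$ of a given node $\mu$, including $\mu$, is at most
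$$(1+C\varrho D^{q_1-1+\varepsilon})(1+C\varrho D^{q_2-1+\varepsilon})\le1+C\varrho D^{q-1+2\varepsilon}.$$
So the $i$th nearest other node is at distance at least $2i\varrho_0$, where $\varrho_0=cD^{1-q-2\varepsilon}\le1$. On the circle $|w-\mu|=\varrho_0$ this gives
$$|W(w)|\ge\big(\varrho_0^{D^q}(D^q-1)!\big)^{D'}\ge(\varrho_0D^q/e^2)^K=(cD^{1-2\varepsilon})^K.$$

Integrating over this circle in (18) yields
$$|c_{\mu j}|\le(CD^{2\varepsilon})^K=\exp\big[\big(6\varepsilon/(\eta\nu)+o(1)\big)L\big].$$
The coefficients do not depend on $\varepsilon$, so they are at most $e^{o(L)}$. Since also $KC^D=e^{o(L)}$, one has $\|R_z\|_1\le e^{o(L)}$. ∎

### Proof of Proposition 2

Put $h=\pi\psi/L$. Let $\tau_1,\dots,\tau_N$ be the points of $e^{h\mathbb Z}$ in $[L^{\beta_0},L^{\beta_1}]$; their number is as stated. With $\operatorname{sinc}w=\sin(\pi w)/(\pi w)$, define
$$G_j(t)=\Big(\frac{2\tau_j}{t+\tau_j}\Big)^2\operatorname{sinc}\frac{\ln(t/\tau_j)}{h}.$$
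The matrix $[G_j(\tau_i)]$ is the identity. Since $|\operatorname{sinc}w|\le e^{\pi|\operatorname{Im}w|}$ and $\psi\le\pi/2$,
$$|G_j(t)|\le\frac{4e^L\tau_j^2}{|t|^2+\tau_j^2}\quad\text{for }|\arg t|\le\psi.\tag{19}$$

Cauchy's formula for this sector and conjugation symmetry give, for real $t>0$,
$$G_j(t)=\operatorname{Re}\frac1{\pi\mathrm i}\int_0^{\infty e^{\mathrm i\psi}}\frac{G_j(w)}{t-w}\,dw.$$
On the ray of integration $\lambda_*w$ is purely imaginary. Hence $(t-w)^{-1}=\lambda_*\int_0^\infty e^{-z\lambda_*(t-w)}dz$. By Fubini's theorem and (19),
$$G_j(t)=\operatorname{Re}\int_0^\infty\chi_j(z)e^{-z\lambda_*t}dz,\qquad|\chi_j(z)|\le2|\lambda_*|\tau_je^L\le CLe^L,\tag{20}$$
where $\chi_j(z)=\frac{\lambda_*}{\pi\mathrm i}\int G_j(w)e^{z\lambda_*w}dw$ along the same ray.

Let $\ell$ be an affine function with $\ell(x_{ref}(t))=e^{-\lambda_*t}$, and put $Z=2L^{1-\beta_0}/\operatorname{Re}\lambda_*$. Taking real parts of the coefficients, define the real polynomials
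$$F_j(x)=\operatorname{Re}\int_0^Z\chi_j(z)\,\ell(x)^{\lfloor z\rfloor}R_{z-\lfloor z\rfloor}(x)\,dz.$$

For $t\ge L^{\beta_0}$, truncating (20) at $Z$ costs at most $CLe^{-L}$. For $t\le L^{\beta_1}$, the substitution from Lemma 3 costs at most $CL^2e^{-L}$, because $|\ell(x_{ref})|\le1$. So the matrix $[F_j(x_{ref}(\tau_i))]$ has least singular value at least $1/2$ for large $L$.

Next, $\deg F_j=o(L)$, and $\|F_j\|_1\le e^{L+o(L)}$ because the norm is submultiplicative. Since $U$ is bounded,
$$M=\sup_U\|(F_1,\dots,F_N)\|\le e^{L+o(L)}.$$
The regressor $\Phi=(F_1,\dots,F_N)^{\rm T}/M$ is admissible, and $\max_i|g_v(\tau_i)|\ge1/(2M\sqrt N)$ for every unit $v$. ∎

### Proof of Theorems 1 and 2

By Lemmas 1 and 2,
$$1/a_p(s)\le\gamma_p(s)\le C\big(p+\ln(1/a_p(s))\big)^6/a_p(s).\tag{21}$$
Let $\nu\ge2$, and put $\beta=0$ when $s$ is fixed. Take $L=c_1p/\ln p$, so that $\ln L\sim\ln p$.

Suppose $c_1<\pi\psi/(1-1/\nu-\beta)$. For $\psi_0$ close to $\psi$ and $T=\infty$, the bound (9) is less than $p$ for large $p$. Hence $a_p(s)\le e^{-L}$, which proves (10) and (11).

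Suppose $c_1>\pi\psi/(1-1/\nu-\beta)$ and Assumption 3 holds. Choose $\beta<\beta_0<\beta_1<1-1/\nu$ with $c_1(\beta_1-\beta_0)>\pi\psi$. For large $p$, Proposition 2 gives $N\ge p$, and $L^{\beta_0}\ge s$. Deleting components preserves admissibility and does not reduce the margin. So $a_p(s)\ge e^{-L-o(L)}$, and (21) gives the matching upper bounds.

Now let $\nu=1$. The bound (9) reduces to $CL$, so $a_p(s)\le e^{-cp}$ for large $p$. The poles are real, so $\ell$ can be taken real. Consider the regressor $C^{-p}(1,\ell,\dots,\ell^{p-1})^{\rm T}$. The coefficients of a polynomial of degree less than $p$ are at most $C_s^p$ times its maximum modulus on $[0,e^{-\lambda_*s}]$, with $C_s$ depending on $s$. Hence $a_p(s)\ge e^{-O(p)}$ for fixed $s$.

Finally, the integral bound of Proposition 1 gives $\alpha_p\le CLe^{-2L}$ whenever (9), with $s=0$ and $T=\infty$, is less than $p$. Conversely, (13) with $s=0$ shows that a regressor with margin $a$ has excitation level at least $ca^2\Lambda^{-2}$. So $\ln\alpha_p^{-1/2}$ obeys the same asymptotic bounds. ∎

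### Proof of Theorem 3

Let $p\ge2$, and let $D\ge0$ be the largest integer with $\dim\mathcal V_D<p$. By (F4), $D+1\ge cp^{1/\nu}$. Some unit $v$ has $f_D(x_{ref})\equiv0$. Then (F3) and Lemma 1 give the first claim.

Now fix $p$; constants may depend on it. Choose $D$ with $b(D+1)\ge\vartheta_p$. The real function $f_D(x_{ref})$ is a combination of finitely many products of modes. By Cauchy's estimates its coefficients are bounded independently of $\Phi$ and $v$.

Fewer than $p$ products have rate below $\vartheta_p$, and their set is closed under conjugation. Cancelling them thus takes fewer than $p$ real conditions on $v$. With (F3), this gives $a_p(s)\le Cs^Ce^{-\vartheta_ps}$ for large $s$. For $p=1$ this bound is trivial.

Conversely, the real functions in the span of the products with rate at most $\vartheta_p$ form a shift-invariant space of finite dimension at least $p$. On this space the operator $g\mapsto g(\cdot-s)$ has norm at most $C(1+s)^Ce^{\vartheta_ps}$. Its elements therefore satisfy
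$$\sup_{t\ge s}|g|\ge c(1+s)^{-C}e^{-\vartheta_ps}\sup_{t\ge0}|g|.$$
Choose $p$ independent elements, represent them by real polynomials in $x_{ref}$, and normalize on $U$. This gives $a_p(s)\ge c(1+s)^{-C}e^{-\vartheta_ps}$. Now (12) follows from (21). ∎

### Proof of Corollary 1

Fix $t$ and project $\Phi$ onto the span of the $j$ leading eigenvectors of $\varphi(t)$. In orthonormal coordinates the result is an admissible regressor with $j$ components. So some unit $v$ in this span has $|g_v|\le a_j(0)$ on $[0,\infty)$.

The $j$th largest eigenvalue of $\varphi(t)$ is then at most $v^{\rm T}\varphi(t)v\le a_j^2(0)/(k^2l)$. Hence
$$\Omega\le\sigma^{-1}(k^2l)^{-2p}\prod_{j\le p}a_j^4(0).$$
It remains to use $\ln(1/a_j(0))\ge(c_*-o(1))j/\ln j$, proved above, and $\sum_{2\le j\le p}j/\ln j\sim p^2/(2\ln p)$. ∎

### Proof of Proposition 3

Take the poles $-1$ and $-\lambda$, with both modes present. Here $\lambda\in(1,2)$ is irrational and satisfies $|\lambda-i/j|\le\exp(-2e^j)$ for infinitely many fractions $i/j$. A continued fraction with sufficiently fast-growing partial quotients gives such a number. Then $\nu=2$.

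For one such large $j$, put $L=e^j$. Let $\tilde x$ be obtained from $x_{ref}$ by replacing $e^{-\lambda t}$ with $e^{-(i/j)t}$. Then $\|\tilde x-x_{ref}\|\le Ce^{-2L}$ on $[0,\infty)$, and (F3) holds along $\tilde x$ with constants independent of $j$.

Put $D=\lceil2L/(bj)\rceil$. The function $f_D(\tilde x(t))$ is a polynomial in $e^{-t/j}$ of degree at most $2jD\le CL$. So $CL$ conditions on $v$ make it vanish. By (F3) and (F1), $|g_v|\le e^{-L}$ then holds for $t\ge j$. By Proposition 1, the same bound on $[0,j]$ takes at most $CL\ln j$ further conditions.

Thus $a_p(0)\le e^{-L}$ for $p=\lceil CL\ln\ln L\rceil$. Along this sequence $L\ln p/p\to\infty$, and Lemma 1 completes the proof. ∎
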